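# Local Minima in Spectrum Recovery for Large Noisy Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lolas and Ying recover the eigenvalues of a symmetric matrix $A$ from the deformed Wigner matrix $\hat A=A+\sigma Z/\sqrt n$ by a nonconvex least-squares fit, whose global minimizers are consistent. We prove that this guarantee cannot be extended to local minimizers. For an open set of limiting spectra, the objective has a local minimizer at a fixed distance from the truth. Over matrices with $\|A\|_{op}\le L$, where $L\ge2\sigma$, the worst asymptotic mean squared error of a local minimizer has order exactly $\sigma L$. The eigenvalues of $\hat A$ themselves have error at most $\sigma^2$. We also show that an incorrect limit of stationary points must have an isolated atom. Finally, the QuEST objective for covariance matrices has inconsistent local minimizers for suitable spectra, with Gaussian data and a small ratio of dimension to sample size. We do not show that random starting points reach these minimizers.

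## 1. Introduction

### 1.1. Problem and Assumptions

We observe $\hat A=A+\sigma n^{-1/2}Z$, where $A$ is an unknown real symmetric $n\times n$ matrix and $\sigma>0$ is known. The eigenvalues of $A$ and $\hat A$ are $\lambda_1\le\dots\le\lambda_n$ and $\hat\lambda_1\le\dots\le\hat\lambda_n$.

The shrinkage algorithm of Lolas and Ying [LY] needs an estimate of the $\lambda_i$. To obtain one, their Algorithm 4.1 simulates a noise matrix $W$ and minimizes
$$R_n(T)=\frac1n\sum_{j=1}^n(\hat t_j-\hat\lambda_j)^2,\qquad T=(t_1,\dots,t_n)\in\mathbb R^n,$$
where $\hat t_1\le\dots\le\hat t_n$ are the eigenvalues of $M(T)=\operatorname{diag}(T)+W$. Their Theorem 4.1 states that global minimizers are consistent. Their computations use BFGS, a local method. We ask how much of the guarantee survives for local minimizers.

**Assumptions 1.1.** As in [LY], $n\to\infty$ and the following hold.

1. Almost surely, $\|A\|_{op}$ is bounded and the spectral distribution of $A$ converges weakly to a deterministic measure $H$.
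2. $Z$ is a corner of an infinite symmetric array independent of $A$. The entries on and above the diagonal are i.i.d. with mean 0, variance 1 and finite fourth moment.
3. $W$ is a GOE matrix with off-diagonal variance $\sigma^2/n$.

Let $\nu_T=n^{-1}\sum_i\delta_{t_i}$, and let $t_{(i)}$ be the sorted coordinates of $T$. We measure the error by
$$E_p(T)=\frac1n\sum_i|t_{(i)}-\lambda_i|^p .$$
We write $F_\nu$ for the distribution function of $\nu$ and $d_1(\nu,\nu')=\int|F_\nu-F_{\nu'}|$ for the 1-Wasserstein distance.

Let $\hat x_j=(\hat x_{ij})_i$ be orthonormal eigenvectors of $M(T)$, and put
$$g_i(T)=\sum_j(\hat t_j-\hat\lambda_j)\hat x_{ij}^2,\qquad X=\sum_j\hat\lambda_j\hat x_j\hat x_j^\intercal .$$
When the eigenvalues are simple, $\nabla R_n=2g/n$. Otherwise our statements hold for any choice of eigenvectors. For $D\in\mathbb R^n$, the Hoffman–Wielandt inequality gives
$$nR_n(T+D)\le\|M(T+D)-X\|_F^2=nR_n(T)+2\langle g(T),D\rangle+\|D\|_2^2. \tag{1.1}$$
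Hence $g=0$ at every local minimizer, and the step $T\mapsto T-\gamma g(T)$ does not increase $R_n$ if $0\le\gamma\le2$. By *gradient descent* we mean any sequence of such steps.

### 1.2. Our Contributions

1. We construct a three-atom measure $H_0$ such that $R_n$ has inconsistent local minimizers whenever $H$ is $d_1$-close to $H_0$. Gradient descent then fails from a cube of starting points whose width does not shrink with $n$.
2. We bound the mean absolute residual of every local minimizer, for arbitrary $W$ and $\hat\lambda$.
3. These two results match. For $\|A\|_{op}\le L$ and $L\ge2\sigma$, the worst asymptotic value of $E_p$ at a local minimizer has order $\sigma L^{p-1}$, for each $p\ge1$.
4. We prove that any limit of stationary points other than $H$ has an isolated atom.
5. We transfer the example to QuEST at small aspect ratios, and show that it has no analogue for classical Gaussian convolution.

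### 1.3. Related Work

The objective in [LY] is modelled on the QuEST estimator of Ledoit and Wolf [LW1]. Its consistency theorem also concerns global minimizers, and its implementation [LW2] uses a nonlinear optimizer. We know of no earlier result on the local minima of either objective. Ying [Y] gives a different method for sparse spectra.

Minimizing $R_n$ is a least-squares additive inverse eigenvalue problem. Inequality (1.1) underlies the lift-and-projection method of Chen and Chu [CC], which is the case $\gamma=1$ above. Its interpretation as gradient descent is developed in [BWB].

For Gaussian mixtures, Jin et al. [J] found bad local maxima of the likelihood with three components, and Wang et al. [Wa] found suboptimal limits of a particle method. In the other direction, Logarajah, Knoblauch and Sharrock [LKS] used total positivity to exclude spurious minima of an overparameterised kernel loss. Proposition 4.1 uses the same kind of zero counting.

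Our main tool is Biane's description of free convolution with a semicircle [B]. The kernel $\kappa$ below is the eigenvector overlap of Bun et al. [BABP]. The construction starts from the cusp studied by Brézin and Hikami [BH].

### 1.4. Organization of the Paper

Section 2 gives the limits of the objective and its gradient. Section 3 contains the example, the matching upper bound and the result on stationary points. Section 4 treats QuEST and classical convolution. All proofs are in Section 5.

## 2. Almost Sure Limits for the Objective and Its Gradient

By scaling, we take $\sigma=1$ unless $\sigma$ appears explicitly. For a compactly supported probability measure $\nu$, let $m_\nu(z)=\int(t-z)^{-1}d\nu(t)$. Let $\hat\nu$ be the free convolution of $\nu$ with the standard semicircle law. We use the classical facts that, almost surely, the spectral distribution of $\hat A$ tends to $\hat H$ [P], and both $\|\hat A-A\|_{op}$ and $\|W\|_{op}$ tend to 2.

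**Proposition 2.1** ([B])**.** *The function*
$$v_\nu(u)=\inf\Big\{v\ge0:\int\frac{d\nu(t)}{(u-t)^2+v^2}\le1\Big\}$$
*is continuous. The map $\omega_\nu(z)=z+m_{\hat\nu}(z)$ extends to a homeomorphism from the closed upper half-plane onto $\{u+iv:v\ge v_\nu(u)\}$, with inverse $\omega\mapsto\omega-m_\nu(\omega)$. The density of $\hat\nu$ is $\pi^{-1}\operatorname{Im}\omega_\nu(x)$.*

Thus $\omega_\nu(\mathbb R)$ is the graph of $v_\nu$. We set
$$U_\nu=\{v_\nu>0\}=\Big\{u:\int(u-t)^{-2}d\nu(t)>1\Big\}.$$

**Definition 2.1.** Let $Q_\nu$ be the quantile function of $\hat\nu$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,1)$. Define
$$\kappa_\nu(s,t)=|\omega_\nu(Q_\nu(s))-t|^{-2},\qquad \mathcal R_H(\nu)=\|Q_\nu-Q_H\|_2^2,$$
$$\varphi_{\nu,H}(t)=\langle Q_\nu-Q_H,\kappa_\nu(\cdot,t)\rangle\quad(t\in U_\nu).$$

An optimizer chooses $T$ after seeing $W$, so we need limits that allow this dependence.

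**Theorem 2.1.** *For each $n$, fix a deterministic partition of the coordinates into three blocks. Under Assumptions 1.1, the following holds almost surely for every sequence or subsequence $T_n$ that is bounded in $\|\cdot\|_\infty$ and has $\nu_{T_n}\to\nu$.*

1. *$R_n(T_n)\to\mathcal R_H(\nu)$.*
2. *If $n^{-1}\|g(T_n)\|_1\to0$, then $\varphi_{\nu,H}=0$ on $U_\nu\cap\operatorname{supp}\nu$.*
3. *Suppose $T_n$ is within $\ell_1$-distance $o(n)$ of a vector that is constant on the blocks. If its coordinate $t_{i_n}$ tends to $t\in U_\nu$, then $g_{i_n}(T_n)\to\varphi_{\nu,H}(t)$.*

## 3. Main Results

### 3.1. A Trap with Three Clusters

We begin with the limiting objective.

**Proposition 3.1.** *There exist a probability measure $H_0$ with three atoms in $(-1,1)$, disjoint compact intervals $I_1<I_2<I_3$ in $(-1,1)$, positive weights $q_1,q_2,q_3$ with sum 1, and $c_0\in(0,1)$ with the following properties. Let $\mathcal M=\{\nu:\nu(I_k)=q_k,\ k=1,2,3\}$, and let $H$ be compactly supported with $d_1(H,H_0)\le c_0$.*

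1. *For every $\nu\in\mathcal M$, we have $d_1(\nu,H)\ge2c_0$, and $U_\nu$ contains the convex hull of $\bigcup I_k$.*
2. *Every minimizer of $\mathcal R_H$ on $\mathcal M$ has the form $\nu=\sum q_k\delta_{\tau_k}$, with $\tau_k$ interior to $I_k$. It satisfies $\varphi_{\nu,H}(\tau_k)=0$ and $0<\varphi'_{\nu,H}\le1/4$ on $I_k$.*

So the three clusters have wrong multiplicities, yet a coordinate that moves away from its cluster is pushed back. The measure $H_0$ is close to $(\delta_{-1}+\delta_1)/2$, whose free convolution has a cusp at 0. The third atom lies just beside the cusp, where $\|\kappa(\cdot,t)\|_2$ diverges. That divergence supplies its restoring force.

Fix integers with $n_1+n_2+n_3=n$ and $n_k/n\to q_k$. Put $B_n=I_1^{n_1}\times I_2^{n_2}\times I_3^{n_3}$.

**Theorem 3.1.** *Suppose Assumptions 1.1 hold with $\sigma=1$ and $d_1(H,H_0)\le c_0$. There are deterministic vectors $T_n^\star\in B_n$ such that, almost surely, for some $\eta>0$ and all large $n$:*

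1. *Every $T\in B_n$ has $E_1(T)\ge c_0$.*
2. *Every minimizer of $R_n$ on $B_n$ is interior to $B_n$, and is therefore a local minimizer on $\mathbb R^n$.*
3. *Gradient descent started at any $T$ with $\|T-T^\star_n\|_\infty\le\eta$ never leaves $B_n$.*
4. *$B_n$ also contains a local minimizer of $R_n$ under the constraint $t_1\le\dots\le t_n$.*

**Remark 3.1.** The theorem covers some $H$ with smooth densities. Averaging solutions over several copies of $W$, as proposed in [LY, Remark 4.1], does not help if all of them lie in the convex set $B_n$. Our proof gives no numerical value for $c_0$. It also leaves open whether the Gaussian starting point recommended in [LY] can lead into $B_n$.

### 3.2. The Worst Local Minimizer

The next bound is deterministic. Here and in its corollary, local minimizers are unconstrained.

**Theorem 3.2.** *Let $W$ be any real symmetric matrix, and let $w$ be the operator norm of its off-diagonal part. For any $\hat\lambda_1\le\dots\le\hat\lambda_n$, every local minimizer of $R_n$ satisfies*
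$$\frac1n\sum_j|\hat t_j-\hat\lambda_j|\le5w,\qquad \hat\lambda_1\le t_i+W_{ii}\le\hat\lambda_n\quad(1\le i\le n).$$

A distant cluster of small mass changes $H$ little in $d_1$, so it does not destroy the trap. The two theorems therefore match.

**Corollary 3.1.** *Let $L\ge2\sigma$ and $p\ge1$, and suppose Assumptions 1.1 hold. Let $\mathcal L_n$ be the set of local minimizers of $R_n$.*

1. *If $\|A\|_{op}\le L$, then almost surely*
$$\limsup_n\sup_{T\in\mathcal L_n}E_p(T)\le14\,\sigma(3L)^{p-1}.$$
2. *There is a measure $H_L$ with four atoms in $[-L,L]$ such that, if $H=H_L$, then almost surely some $T_n\in\mathcal L_n$ have $\|T_n\|_\infty\le\sigma$ and*
$$\liminf_nE_p(T_n)\ge\tfrac14c_0\,\sigma(L/2)^{p-1}.$$
*Moreover, $\liminf_nE_2(T_n)/\operatorname{Var}(H_L)\ge1-o(1)$ as $L/\sigma\to\infty$.*

**Remark 3.2.** The uncorrected eigenvalues satisfy $E_2(\hat\lambda)\le n^{-1}\|\hat A-A\|_F^2\to\sigma^2$. A local minimizer can thus be worse than no deconvolution by an arbitrarily large factor.

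The failure passes to matrix denoising. When estimating $A$, Algorithm 3.1 of [LY] returns weighted averages of its input eigenvalues. With input $T_n$, the resulting matrix $\tilde A$ has norm at most $\sigma$, so $\liminf n^{-1}\|\tilde A-A\|_F^2\ge c_0\sigma L/8$.

### 3.3. Limits of Stationary Points

The coordinates in our example collapse into clusters. Every inconsistent example must contain such a cluster.

**Theorem 3.3.** *Under Assumptions 1.1, the following holds almost surely. If $T_n$ is bounded in $\|\cdot\|_\infty$ and $n^{-1}\|g(T_n)\|_1\to0$, then every limit point of $\nu_{T_n}$ either equals $H$ or has an isolated point in its support.*

By Theorem 3.2, this applies to all sequences of local minimizers.

## 4. Other Deconvolution Problems

### 4.1. Covariance Matrices

Let $\hat\ell_1\le\dots\le\hat\ell_n$ be the sample covariance eigenvalues of $N$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^n$. For $S\in[0,\infty)^n$, consider the Marchenko–Pastur law with ratio $n/N$ and population distribution $\nu_S$. Let $\mathsf q_j(S)$ be the average of its quantile function over $((j-1)/n,j/n)$. QuEST [LW1] minimizes $n^{-1}\sum_j(\mathsf q_j(S)-\hat\ell_j)^2$.

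**Theorem 4.1.** *For each $H$ as in Proposition 3.1 there is $c_1>0$ with the following property. Suppose that $n/N\to c\in(0,c_1)$, that $\|\Sigma\|_{op}$ is bounded, and that the spectral distribution of $\Sigma$ tends to the law of $1+\sqrt c\,t$ with $t\sim H$. Almost surely, for all large $n$, the QuEST objective has a local minimizer in $1+\sqrt{n/N}\,B_n$. Its mean absolute error, after sorting, is at least $c_0\sqrt{n/N}$.*

### 4.2. Classical Convolution

Let $\phi$ be the standard normal density, and let $S$ be the increasing map that transports $\nu*\phi$ to $H*\phi$. The classical counterpart of $\varphi_{\nu,H}$ is $\varphi^{cl}=(\mathrm{id}-S)*\phi$. It cannot behave as in Proposition 3.1.

**Proposition 4.1.** *If $H$ is compactly supported and $\nu$ is finitely supported, then $\varphi^{cl}$ cannot vanish with positive derivative at every atom of $\nu$.*

## 5. Proofs

### 5.1. Proofs for Section 2

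**Lemma 5.1.** *Consider probability measures on a fixed compact interval, with the weak topology.*

1. *$\|Q_\nu-Q_{\nu'}\|_1\le d_1(\nu,\nu')$.*
2. *$\omega_\nu(x)$ is jointly continuous in $\nu$ and $x\in\mathbb R$.*
3. *Let $J\subset U_\nu$ be compact. For $\nu'$ near $\nu$, the distance from $J$ to $\omega_{\nu'}(\mathbb R)$ is bounded below, so $J\subset U_{\nu'}$. As $\nu'\to\nu$, the functions $\kappa_{\nu'}$ and $\partial_t\kappa_{\nu'}$ stay bounded on $(0,1)\times J$. They converge to those of $\nu$, uniformly in $t\in J$, at each continuity point $s$ of $Q_\nu$.*
4. *For $t\in U_\nu$, the measure $|\omega_\nu(x)-t|^{-2}\hat\nu(dx)$ has Stieltjes transform $(t-\omega_\nu)^{-1}$. In particular, $\int_0^1\kappa_\nu(s,t)\,ds=1$.*

*Proof.* (1) Let $D,D'$ be diagonal matrices of quantiles of $\nu,\nu'$. Apply Lidskii's inequality to $D+W$ and $D'+W$, and let $n\to\infty$.

(2) Let $\omega=\omega_\nu(x+i\eta)$, $v=\operatorname{Im}\omega$ and $b=\int|\omega-t|^{-2}d\nu$. If $v>0$, the equation $x+i\eta=\omega-m_\nu(\omega)$ gives $1-b=\eta/v$. Therefore
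$$\operatorname{Re}(1-m_\nu'(\omega))=1-b+2v^2\int|\omega-t|^{-4}d\nu\ge\eta/v+2v^2b^2. \tag{5.1}$$
For $0<\eta\le1$ this is at least $\eta^{2/3}/2$. Indeed, it is at least $1/2$ if $b\le1/2$, and at least $\eta/v+v^2/2$ otherwise. Thus $|\omega_\nu'(x+i\eta)|\le2\eta^{-2/3}$, and $|\omega_\nu(x+i\eta)-\omega_\nu(x)|\le6\eta^{1/3}$ for all $\nu$. Joint continuity at fixed $\eta>0$ follows from (1).

(3) We have $|\omega_\nu(x)-x|\le1$ by Cauchy–Schwarz. If $\nu_k\to\nu$ and $\omega_{\nu_k}(x_k)\to t\in J$, then $x_k$ is bounded, and (2) gives $t\in\omega_\nu(\mathbb R)$. This contradicts $v_\nu(t)>0$. The convergence follows from (2) and the convergence of quantiles.

(4) The function $(t-\omega_\nu(z))^{-1}$ maps $\mathbb C^+$ to itself, behaves like $-1/z$ at infinity, and is continuous up to $\mathbb R$. Apply Stieltjes inversion. ∎

*Proof of Theorem 2.1.* **Step 1: uniform resolvent estimates.** Fix $K>0$ and $z\in\mathbb C^+$. For $T\in[-K,K]^n$, put
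$$G=(M(T)-z)^{-1},\qquad\Delta_i(T,z)=G_{ii}-(t_i-\omega_{\nu_T}(z))^{-1}.$$
For deterministic $T$ and $i$, the Schur complement formula gives $1/G_{ii}=t_i-z-n^{-1}\operatorname{tr}G+o_P(1)$, as in the proof of [LY, Theorem 2.2]. Pastur's theorem, applied along subsequences on which $\nu_T$ converges, then gives $\Delta_i\to0$ in probability. Since $\Delta_i$ is bounded, $\sup_{T,i}|\mathbb E\Delta_i|\to0$.

By the resolvent identity and Lemma 5.1(1), $\Delta_i$ is $C_z$-Lipschitz in $T$ for $\|\cdot\|_\infty$. Also, $\operatorname{tr}(DG)$ is Lipschitz in $W$ for the Frobenius norm, with constant $\|D\|_F/(\operatorname{Im}z)^2$. Gaussian concentration gives
$$\mathbb P\big(|\operatorname{tr}DG-\mathbb E\operatorname{tr}DG|>\delta\big)\le4\exp(-c_zn\delta^2/\|D\|_F^2). \tag{5.2}$$

First take $D=\operatorname{diag}(\pm1/n)$. The exponent has order $n^2$, so we can take a union bound over all signs and a $\delta$-net of the cube. Treating real and imaginary parts separately, Borel–Cantelli gives
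$$\sup_{T\in[-K,K]^n}\frac1n\sum_i|\Delta_i(T,z)|\to0\quad\text{a.s.} \tag{5.3}$$

Next consider the vectors within $\ell_1$-distance $\eta n$ of a block-constant vector. At most $\eta n/\delta$ of their coordinates differ from the block value by more than $\delta$. They therefore have a $2\delta$-net in $\|\cdot\|_\infty$ of size at most
$$C^3\sum_{k\le\eta n/\delta}\binom nkC^k,\qquad C=C(K,\delta).$$
For small $\eta$ and large $n$, this is at most $\exp(c_zn\delta^2/2)$. Apply (5.2) with $D=e_ie_i^\intercal$. Almost surely, for large $n$, all these vectors satisfy $\max_i|\Delta_i|\le(2C_z+2)\delta$. Hence, under the hypothesis of part 3,
$$\max_i|\Delta_i(T_n,z)|\to0. \tag{5.4}$$
We work on the event where these estimates hold for all rational $K,z,\delta$.

**Step 2: passage to the limit.** By (5.3), the spectral distribution of $M(T_n)$ tends to $\hat\nu$. All eigenvalues are bounded, so part 1 follows.

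Suppose that $t_{i_n}\to t\in U_\nu$ and $\Delta_{i_n}(T_n,z)\to0$ for all rational $z$. By Lemma 5.1(4),
$$\sum_j\hat x_{i_nj}^2\delta_{\hat t_j}\to|\omega_\nu(x)-t|^{-2}\hat\nu(dx).$$
Since $F_{\hat\nu}$ is continuous, $\max_j|F_{\hat\nu}(\hat t_j)-j/n|\to0$. Hence $\sum_j\hat x_{i_nj}^2\delta_{j/n}\to\kappa_\nu(s,t)\,ds$.

The residuals $\hat t_j-\hat\lambda_j$ are bounded. They tend to $Q_\nu(s)-Q_H(s)$ whenever $j/n\to s$, for all $s$ outside a countable set. The extended continuous mapping theorem gives $g_{i_n}(T_n)\to\varphi_{\nu,H}(t)$. With (5.4), this proves part 3.

For part 2, let $t\in U_\nu\cap\operatorname{supp}\nu$. Every neighbourhood of $t$ contains a positive fraction of the coordinates. For fixed $z$ and $\delta$, all but $o(n)$ coordinates have $|\Delta_i|+|g_i|\le\delta$. A diagonal argument gives indices $i_n$ as above with $g_{i_n}\to0$. ∎

### 5.2. Proofs for Section 3

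**Lemma 5.2.** *Let $\nu_0,\nu_1$ be supported in a compact interval $J\subset U_{\nu_0}\cap U_{\nu_1}$, and let $\nu_h=(1-h)\nu_0+h\nu_1$. For $0<s<1$,*
$$Q_{\nu_1}(s)-Q_{\nu_0}(s)=\int_0^1\!\!\int_J\kappa_{\nu_h}(s,t)\,(F_{\nu_0}-F_{\nu_1})(t)\,dt\,dh. \tag{5.5}$$
*If $\Phi'=\varphi_{\nu_0,H}$ on $J$, then*
$$\tfrac{d}{dh}\mathcal R_H(\nu_h)\big|_{h=0}=2\int\Phi\,d(\nu_1-\nu_0). \tag{5.6}$$

*Proof.* The integral defining $U_\nu$ is linear in $\nu$ and monotone in $u$ on each side of $J$. So $U_{\nu_h}$ is an interval containing $J$, and $\hat\nu_h$ has positive density at every $Q_{\nu_h}(s)$.

With $\omega=\omega_\nu(z)$, we use the standard identity
$$\int\log(z-x)\,d\hat\nu(x)=\int\log(\omega-t)\,d\nu(t)+\tfrac12(\omega-z)^2. \tag{5.7}$$
To check it, note that the right side is stationary in $\omega$. Both sides then have $z$-derivative $-m_{\hat\nu}(z)$, and their difference vanishes at infinity.

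Let $z$ tend to a real $x$ with $\operatorname{Im}\omega>0$. The imaginary part of the left side becomes $\pi(1-F_{\hat\nu}(x))$. By (5.1) and the implicit function theorem, $\omega_{\nu_h}(x)$ is smooth in $(h,x)$ there. Stationarity and integration by parts give
$$-\pi\,\partial_hF_{\hat\nu_h}(x)=\int\arg(\omega-t)\,d(\nu_1-\nu_0)=\operatorname{Im}\omega\int_J\frac{(F_{\nu_0}-F_{\nu_1})(t)}{|\omega-t|^2}\,dt.$$
Since $\pi\,\partial_xF_{\hat\nu_h}=\operatorname{Im}\omega$, the last integral at $x=Q_{\nu_h}(s)$ equals $\partial_hQ_{\nu_h}(s)$. This proves (5.5). Bounded convergence and another integration by parts give (5.6). ∎

The next lemma is the linearized form of the example, and is the main step.

**Lemma 5.3.** *There exist $H_0=\sum_{k=1}^3\alpha_k\delta_{\theta_k}$, with $\alpha_k>0$, $-1<\theta_1<\theta_2<\theta_3<1$ and $[\theta_1,\theta_3]\subset U_{H_0}$, and a signed measure*
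$$\zeta=\sum_ka_k\delta_{\theta_k}+\big(b_1\mathbf 1_{[\theta_1,\theta_2]}+b_2\mathbf 1_{[\theta_2,\theta_3]}\big)\,dt$$
*with the following properties. The functions $\kappa_{H_0}(\cdot,\theta_k)$ are linearly independent. If $e=\int\kappa_{H_0}(\cdot,t)\,\zeta(dt)$ and $\varphi(t)=\langle e,\kappa_{H_0}(\cdot,t)\rangle$, then*
$$\varphi(\theta_k)=0<\varphi'(\theta_k),\qquad k=1,2,3.$$

*Proof.* **Step 1: the cusp.** Let $\mu=(\delta_{-1}+\delta_1)/2$, and regard $(0,1)$ as a probability space. Write $\omega_\mu(Q_\mu(s))=u+iv$, $\rho=u^2+v^2$ and $k_t=\kappa_\mu(\cdot,t)$. When $v>0$, the equations $k_1+k_{-1}=2$ and $x=\omega-m_\mu(\omega)$ give
$$4u^2=\rho(\rho+1),\qquad4v^2=\rho(3-\rho),\qquad x=\operatorname{sgn}(u)\,\rho^{3/2}(\rho+1)^{-1/2}.$$
Thus $U_\mu=(-\sqrt3,\sqrt3)\setminus\{0\}$. Since $ds=v\,dx/\pi$, the sign of $u$ is symmetric and independent of $\rho$, and $\rho$ has density
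$$\pi^{-1}\rho\sqrt{3-\rho}\,(\rho+\tfrac32)(\rho+1)^{-3/2}\quad\text{on }(0,3).$$

For $\rho\le2$ we have $k_t\le v^{-2}$ and $\int k_t\,dt\le\pi/v$. For $\rho\ge2$ and $|t|\le1$, $k_t$ is bounded. Consequently
$$\sup_{|t|\le1}k_t\le\frac C\rho,\qquad\int_{-1}^1k_t\,dt\le\frac C{\sqrt\rho},\qquad\mathbb E\rho^{-3/2}<\infty,\qquad\mathbb Ek_0^2=\mathbb E\rho^{-2}=\infty. \tag{5.8}$$

Put $\chi_t=k_t-k_{-t}$. Let $P$ be the orthogonal projection onto the complement of $\operatorname{span}(k_{-1},k_1)=\operatorname{span}(1,\chi_1)$. For $0\le y<1$, define
$$f_y=P\Big(\int_{-1}^yk_t\,dt-\int_y^1k_t\,dt\Big),\qquad f_*=P\int_{-1}^1k_t\,dt.$$
All these functions are bounded by $C\rho^{-1/2}$.

**Step 2: two signs.** We claim that
$$\tfrac d{dt}\langle f_0,k_t\rangle\big|_{t=\pm1}>0,\qquad\langle f_*,k_0\rangle>0. \tag{5.9}$$
Let $D_t=(k_tk_{-t})^{-1}=(1-t^2)\rho^2+t^2\rho+t^4$. Then $\chi_t=4ut/D_t$, and
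$$\frac{D_t}{D_1}=(1-t^2)\rho+2t^2-1+\frac{(1-t^2)^2}{\rho+1}.$$
For $0<t<1$ this ratio is strictly increasing in $\rho$, so $\chi_t/\chi_1$ is strictly decreasing. The same formula gives $\partial_t\chi_t|_{t=1}=(2\rho-3)\chi_1$.

Each $\chi_t$ is odd in $u$. Therefore $f_0=-P\int_0^1\chi_t\,dt=\chi_1\psi(\rho)$, where $\psi$ is strictly increasing and $\mathbb E[\chi_1^2\psi]=0$. Let $\rho_0$ be the zero of $\psi$. The function $\langle f_0,k_t\rangle=\frac12\langle f_0,\chi_t\rangle$ is odd in $t$, and its derivative at $\pm1$ is
$$\tfrac12\mathbb E[\chi_1^2\psi(\rho)(2\rho-3)]=\mathbb E[\chi_1^2\psi(\rho)(\rho-\rho_0)]>0.$$

By Lemma 5.1(4), $\mathbb Ek_t=1$ for $0<|t|\le1$. Hence $f_*=\int_0^1(k_t+k_{-t}-2)\,dt$, where
$$k_t+k_{-t}-2=2(1-t^2)(\rho-\rho^2+t^2)/D_t.$$
This function has mean zero and changes sign once as $\rho$ increases, from positive to negative. Its inner product with the strictly decreasing function $k_0=1/\rho$ is therefore positive. Integrating in $t$, which (5.8) permits, proves (5.9).

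**Step 3: the third atom.** For $0<y<1$, set
$$\mathcal A(y)=\langle f_y,k_y\rangle,\qquad\mathcal B(y)=\langle f_*,k_y\rangle,\qquad\mathcal N(y)=\|Pk_y\|_2^2.$$
These functions are smooth. As $y\downarrow0$, dominated convergence gives $\mathcal A(y)\to\langle f_0,k_0\rangle$, which is 0 by parity, and $\mathcal B(y)\to\langle f_*,k_0\rangle>0$.

The norm of $k_y-Pk_y$ stays bounded, because $\|k_y\|_1=1$ and $\chi_1$ is bounded. Fatou's lemma and (5.8) therefore give
$$\mathcal N(y)\to\infty,\qquad\int_0^1\mathcal N(y)\,dy\le C\,\mathbb E\rho^{-3/2}<\infty. \tag{5.10}$$

By (5.9), we can fix $c>0$ so small that $\langle f_0+cf_*,k_t\rangle$ has positive derivative at $t=\pm1$. For small $y$, define
$$e_y=f_y+\Big(c-\frac{\mathcal A(y)}{\mathcal B(y)}\Big)f_*-c\,\frac{\mathcal B(y)}{\mathcal N(y)}Pk_y,\qquad\varphi_y(t)=\langle e_y,k_t\rangle.$$
By construction, $\varphi_y$ vanishes at $-1$, $y$ and $1$. As $y\downarrow0$ we have $e_y\to f_0+cf_*$ in $L^2$, so $\varphi_y'(\pm1)>0$ for all small $y$.

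It remains to obtain $\varphi_y'(y)>0$. We have $\mathcal A'=\langle f_y,\partial_yk_y\rangle+2\mathcal N$ and $\mathcal N'=2\langle Pk_y,\partial_yk_y\rangle$. Substitution gives
$$\frac{\varphi_y'(y)}{\mathcal B(y)}=\frac d{dy}\Big[\frac{\mathcal A}{\mathcal B}+c\log\mathcal B-2\int_0^y\frac{\mathcal N}{\mathcal B}-\frac c2\log\mathcal N\Big].$$
By (5.10), the bracket tends to $-\infty$ as $y\downarrow0$. Its derivative is therefore positive at arbitrarily small $y$. Fix such a $y$, with $\mathcal N(y)>0$ and $\varphi'_y(\pm1)>0$. Then $k_{-1},k_y,k_1$ are independent, and $e_y=\int k_t\,\zeta(dt)$ for a measure $\zeta$ of the required form with nodes $-1,y,1$.

**Step 4: leaving the cusp.** Let $\mu_\delta$ have atoms $(\theta_1,\theta_2,\theta_3)=(-1+\delta,\,y,\,1-\delta)$ with weights $(\frac{1-\delta}2,\delta,\frac{1-\delta}2)$. For $u\in[\theta_1,\theta_3]$, the outer atoms alone give $\int(u-t)^{-2}d\mu_\delta\ge(1-\delta)^{-1}>1$. So $[\theta_1,\theta_3]\subset U_{\mu_\delta}$.

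Write $\kappa=\kappa_{\mu_\delta}$, let $l\in\{0,1\}$, and let $\delta\to0$. Since $-1,y,1\in U_\mu$, Lemma 5.1(3) shows that the products $\langle\kappa(\cdot,\theta_j),\partial_t^l\kappa(\cdot,\theta_k)\rangle$ converge to their values for $\mu$. The same is true of
$$\Big\langle\int_{\theta_j}^{\theta_{j+1}}\kappa(\cdot,t)\,dt,\ \partial_t^l\kappa(\cdot,\theta_k)\Big\rangle=\frac1\pi\int_{-3}^3\vartheta_j(x)\,\partial_t^l|\omega_{\mu_\delta}(x)-t|^{-2}\Big|_{t=\theta_k}dx.$$
Here $\vartheta_j(x)\in[0,\pi]$ is the angle that $[\theta_j,\theta_{j+1}]$ subtends at $\omega_{\mu_\delta}(x)$. The integrand is uniformly bounded, and it converges for $x\ne0$ by Lemma 5.1(2).

Keep $b_1,b_2$ from Step 3, and solve the three linear equations $\varphi(\theta_k)=0$ for the $a_k$. The limiting Gram matrix is invertible. Hence the solutions converge to those of Step 3, and so do the three derivatives $\varphi'(\theta_k)$. Take $H_0=\mu_\delta$ with $\delta$ small. ∎

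*Proof of Proposition 3.1.* Use the notation of Lemma 5.3, and write $\kappa_k=\kappa_{H_0}(\cdot,\theta_k)$. We have $(b_1,b_2)\ne0$, since otherwise $\|e\|_2^2=\sum a_k\varphi(\theta_k)=0$ and $\varphi$ would vanish identically. Choose a compact interval $J\subset U_{H_0}\cap(-1,1)$ with the atoms in its interior. Set $b_0=b_3=0$, and for $\epsilon>0$ put
$$q_k=\alpha_k+\epsilon(b_{k-1}-b_k),\qquad I_k=\theta_k+\epsilon\big(a_k/\alpha_k+[-1,1]\big),\qquad c_0=\epsilon^2.$$
We show that every sufficiently small $\epsilon$ works.

Every $\nu\in\mathcal M$ has $d_1(\nu,H_0)=O(\epsilon)$, so $J\subset U_\nu$. On $[\theta_k,\theta_{k+1}]$ we have $F_{H_0}-F_\nu=\epsilon b_k$, except within $O(\epsilon)$ of the endpoints. Thus $d_1(\nu,H_0)$ is at least a constant times $\epsilon$. This proves part 1.

For part 2, it suffices to consider arbitrary sequences $\epsilon\to0$, $H=H_\epsilon$ and $\nu=\nu_\epsilon\in\mathcal M$. Write the conditional mean of $\nu$ on $I_k$ as $\theta_k+\epsilon(a_k/\alpha_k+\xi_k(\nu))$. Pass to a subsequence on which $\xi_k(\nu)\to\xi_k\in[-1,1]$.

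For $f\in C^1(J)$, a Taylor expansion gives
$$\frac1\epsilon\int f'\,(F_{H_0}-F_\nu)\,dt=\frac1\epsilon\int f\,d(\nu-H_0)\to\int f'\,d\zeta+\sum_k\alpha_k\xi_kf'(\theta_k).$$
The measures $\epsilon^{-1}(F_{H_0}-F_\nu)\,dt$ have bounded total variation. So (5.5) and Lemma 5.1(3) give
$$\epsilon^{-1}(Q_\nu-Q_{H_0})\to e+\sum_k\alpha_k\xi_k\kappa_k \tag{5.11}$$
pointwise and boundedly. By Lemma 5.1(1), $\|Q_H-Q_{H_0}\|_1\le\epsilon^2$, so $\langle Q_\nu-Q_{H_0},Q_{H_0}-Q_H\rangle=O(\epsilon^3)$. Since $e$ is orthogonal to each $\kappa_k$,
$$\epsilon^{-2}\big(\mathcal R_H(\nu)-\mathcal R_H(H_0)\big)\to\|e\|_2^2+\Big\|\sum_k\alpha_k\xi_k\kappa_k\Big\|_2^2.$$

Now let $\nu$ be a minimizer. Compare it with the element of $\mathcal M$ supported on the three midpoints. Linear independence forces $\xi_1=\xi_2=\xi_3=0$. By (5.11), $\epsilon^{-1}(Q_\nu-Q_H)\to e$ in $L^1$, and hence $\epsilon^{-1}\varphi'_{\nu,H}\to\varphi'$ uniformly on $J$. For small $\epsilon$, it follows that $0<\varphi'_{\nu,H}\le1/4$ on each $I_k$.

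A primitive $\Phi$ of $\varphi_{\nu,H}$ is therefore strictly convex on $I_k$. Let $\tau_k$ be its unique minimizer there. If $\nu\ne\sum q_k\delta_{\tau_k}$, then by (5.6) moving towards this measure lowers $\mathcal R_H$. So $\nu=\sum q_k\delta_{\tau_k}$. Since $\xi_k(\nu)\to0$, the point $\tau_k$ is interior to $I_k$, and $\varphi_{\nu,H}(\tau_k)=0$. ∎

*Proof of Theorem 3.1.* Part 1 follows from Proposition 3.1(1), since $\nu_T$ is within $o(1)$ of $\mathcal M$, uniformly over $T\in B_n$.

The continuous function $\mathcal R_H$ attains its minimum $r^*$ on the compact set $\mathcal M$. Fix a minimizer, and let $T_n^\star$ equal its $k$-th atom on block $k$. By Theorem 2.1, $R_n(T_n^\star)\to r^*$. Put $S_n(\delta)=\{T\in B_n:R_n(T)\le r^*+\delta\}$. We claim that almost surely, for some $\delta>0$ and all large $n$,
$$T-2g(T)\in\operatorname{int}B_n\quad\text{for every }T\in S_n(\delta). \tag{5.12}$$

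Otherwise, along a subsequence, there are $T_n\in B_n$ with $R_n(T_n)\le r^*+o(1)$, and indices $i_n$ in a fixed block $k$ with $t_{i_n}-2g_{i_n}\notin\operatorname{int}I_k$. We may assume that $\nu_{T_n}\to\nu\in\mathcal M$ and $t_{i_n}\to t\in I_k$. By Theorem 2.1(1), $\nu$ is a minimizer, so $\nu=\sum_jq_j\delta_{\tau_j}$. Thus $T_n$ is within $\ell_1$-distance $o(n)$ of a block-constant vector, and Theorem 2.1(3) gives
$$t_{i_n}-2g_{i_n}\to t-2\varphi_{\nu,H}(t)=\tau_k+\beta(t-\tau_k)$$
for some $\beta\in[\frac12,1)$. The limit is interior to $I_k$, a contradiction.

By (5.12), convexity of $B_n$ and (1.1), gradient descent preserves $S_n(\delta)$. Since $\sqrt{R_n}$ is 1-Lipschitz for $\|\cdot\|_\infty$, this set contains a cube of fixed width around $T_n^\star$. This proves part 3.

A minimizer $T$ on $B_n$ lies in $S_n(\delta)$. Then $T-g\in B_n$, and $nR_n(T-g)\le nR_n(T)-\|g\|_2^2$. So $g=0$, and (5.12) proves part 2.

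For part 4, minimize over the ordered vectors of $B_n$, which include $T_n^\star$. Suppose that some coordinates of the minimizer sit at a given endpoint of $I_k$. By (5.12), $-g_i$ points strictly inward for each of them. Moving them inward by the same small amount preserves the order and, by (1.1), lowers $R_n$. So this minimizer is also interior to $B_n$. ∎

*Proof of Theorem 3.2.* Write $M=M(T)$, and let $W^0$ be the off-diagonal part of $W$. Since $g=0$, we have $M_{ii}=X_{ii}\in[\hat\lambda_1,\hat\lambda_n]$. This is the second claim.

Fix $i$. Under $\mathbb E_i$, let $j,k$ be independent indices with distribution $(\hat x_{ij}^2)_j$. For $a>0$, define an antisymmetric matrix in the eigenbasis of $M$ by $K_{jk}=a\hat x_{ij}\hat x_{ik}\operatorname{sgn}(k-j)$. The Hoffman–Wielandt inequality gives
$$nR_n(T+\epsilon e_i)\le\|M+\epsilon e_ie_i^\intercal-e^{\epsilon K}Xe^{-\epsilon K}\|_F^2,$$
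with equality at $\epsilon=0$. The right side thus has a local minimum at 0, so its coefficient of $\epsilon^2$ is nonnegative. With Frobenius inner products, this says
$$\begin{aligned}0&\le1-2\langle e_ie_i^\intercal,[K,X]\rangle+\langle[K,M],[K,X]\rangle\\&=1-2a\,\mathbb E_i|\hat\lambda_j-\hat\lambda_k|+a^2\,\mathbb E_i(\hat t_j-\hat t_k)(\hat\lambda_j-\hat\lambda_k).\end{aligned} \tag{5.13}$$

Let $r=n^{-1}\sum_j|\hat t_j-\hat\lambda_j|$, so that $M-X$ has nuclear norm $nr$. The last expectation in (5.13) equals $2((MX)_{ii}-M_{ii}X_{ii})$. Its sum over $i$ is
$$2\langle W^0,X\rangle=2\|W^0\|_F^2-2\langle W^0,M-X\rangle\le2nw(w+r).$$
Averaging (5.13) over $i$ and optimizing $a$ gives
$$\frac1n\sum_i\mathbb E_i|\hat\lambda_j-\hat\lambda_k|\le\sqrt{2w(w+r)}.$$

Under $\mathbb E_i$, the variables $\hat t_j$ and $\hat\lambda_j$ have the same mean, and $\hat t_j$ has variance $\sum_{l\ne i}W_{il}^2\le w^2$. Therefore $\mathbb E_i|\hat t_j-\hat\lambda_j|\le w+\mathbb E_i|\hat\lambda_j-\hat\lambda_k|$. Averaging over $i$ gives $r\le w+\sqrt{2w(w+r)}$, so $r\le(2+\sqrt5)w$. ∎

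*Proof of Corollary 3.1.* (1) Almost surely $\max_i|W_{ii}|\to0$ and $w\to2\sigma$. Weyl's inequality and Theorem 3.2 give
$$E_1(T)\le\|W\|_{op}+5w+\|\hat A-A\|_{op}=14\sigma+o(1).$$
They also give $\max_i|t_{(i)}-\lambda_i|\le2L+2\sigma+o(1)\le3L+o(1)$. Combining these bounds proves the claim.

(2) Take $\sigma=1$, $\beta=c_0/(2L)$ and $H_L=(1-\beta)H_0+\beta\delta_L$. Then $d_1(H_L,H_0)\le\beta(L+1)\le c_0$. Theorem 3.1 provides local minimizers $T_n\in[-1,1]^n$, and
$$E_p(T_n)\ge\frac1n\sum_i(\lambda_i-1)_+^p\to\beta(L-1)^p\ge\tfrac14c_0(L/2)^{p-1}.$$
Finally, $\operatorname{Var}(H_L)\le1+\beta L^2$, and $\beta L^2\to\infty$ as $L\to\infty$. ∎

*Proof of Theorem 3.3.* Let $\nu$ be a limit point whose support has no isolated point. Every component $(a,b)$ of $U_\nu$ meets $\operatorname{supp}\nu$. Otherwise $\int(u-t)^{-2}d\nu(t)$ would be convex on $[a,b]$ and at most 1 at both ends, hence at most 1 throughout.

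The function $\varphi_{\nu,H}$ is real analytic on $U_\nu$. By Theorem 2.1(2), its zeros accumulate in each component. So it vanishes on $U_\nu$.

Write $\omega=\omega_\nu$, $V=\{x:\operatorname{Im}\omega(x)>0\}$ and $r(x)=x-Q_H(F_{\hat\nu}(x))$. Consider the logarithmic potential
$$\Gamma(z)=\int_Vr(x)\log\left|\frac{z-\overline{\omega(x)}}{z-\omega(x)}\right|dx,\qquad z\in\mathbb C.$$
By Cauchy–Schwarz, $m_\nu$ is 1-Lipschitz on $\omega(\mathbb R)$, so $|x-x'|\le2|\omega(x)-\omega(x')|$. The signed measure that generates $\Gamma$ therefore has variation $O(\delta)$ on discs of radius $\delta$. Hence $\Gamma$ is continuous on $\mathbb C$. It also vanishes at infinity.

Let $\Omega=\{u+iv:|v|<v_\nu(u)\}$. The function $\Gamma$ is harmonic off $\partial\Omega$. On $U_\nu$ we have $\Gamma=0$ and $\partial_v\Gamma=2\pi\varphi_{\nu,H}=0$. Unique continuation gives $\Gamma=0$ on $\Omega$, and the maximum principle gives $\Gamma=0$ everywhere. Since $\omega$ is injective, $r=0$ almost everywhere on $V$.

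Thus $\hat\nu=\hat H$. By Proposition 2.1, $m_\nu=m_H$ on an open set, so $\nu=H$. ∎

### 5.3. Proofs for Section 4

*Proof of Theorem 4.1.* Put $\gamma=\sqrt{n/N}$, and write population and sample eigenvalues as $1+\gamma t$ and $1+\gamma x$. In these coordinates, let $\hat\nu^\gamma$ be the Marchenko–Pastur law for the population distribution $\nu$, and let $Q_\nu^\gamma$ be its quantile function.

Let $\underline m$ be the companion Stieltjes transform, and define $\omega$ by $1+\gamma\omega=-1/\underline m(1+\gamma z)$. The Marchenko–Pastur equation [SC] says that, for $z\in\mathbb C^+$, $\omega$ is the unique solution in $\mathbb C^+$ of
$$z-\gamma\int(1+\gamma t)\,d\nu=\omega+\int\frac{(1+\gamma t)^2}{\omega-t}\,d\nu(t).$$
For small $\gamma$, the law $\hat\nu^\gamma$ has density $\operatorname{Im}\omega/(\pi|1+\gamma\omega|^2)$.

Up to a shift and a scaling, this is the equation of Proposition 2.1 for the probability measure proportional to $(1+\gamma t)^2\nu$. By Lemma 5.1, $\omega$ and the density are therefore jointly continuous in $(\gamma,\nu,x)$, including at $\gamma=0$. In particular, $Q_{\nu'}^\gamma\to Q_\nu$ boundedly almost everywhere as $(\gamma,\nu')\to(0,\nu)$.

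Identity (5.7) holds for $\hat\nu^\gamma$ if its last term is replaced by
$$\gamma^{-2}\Big[(1-\gamma^2)\log\frac{1+\gamma\omega}{1+\gamma z}+\frac{1+\gamma z}{1+\gamma\omega}-1\Big].$$
The right side is again stationary in $\omega$, and the same check applies.

Let $\gamma$ be small, $n$ large and $T\in B_n$. By Proposition 3.1(1) and continuity, the curve traced by $\omega$ stays away from the convex hull of the $I_k$. The argument of Lemma 5.2 then gives
$$n\,\partial_{t_i}Q^\gamma_{\nu_T}(s)=\frac{|1+\gamma\omega|^2}{|\omega-t_i|^2},\qquad\omega\text{ evaluated at }Q^\gamma_{\nu_T}(s).$$
Let $\bar Q$ be the step function of cell averages of $Q^\gamma_{\nu_T}$, and let $\hat Q$ be the quantile function of the rescaled sample eigenvalues. The QuEST objective is $\gamma^2\|\bar Q-\hat Q\|_2^2$. Its $i$-th partial derivative is a positive multiple of
$$\int_0^1(\bar Q-\hat Q)\,\frac{|1+\gamma\omega|^2}{|\omega-t_i|^2}\,ds. \tag{5.14}$$

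Take any sequence with $\gamma\to0$, $n\to\infty$ and $\hat Q\to Q_H$ in $L^2$, and let $T_n$ minimize the objective on $B_n$. Comparison with $T_n^\star$ shows that every limit point $\nu$ of $\nu_{T_n}$ minimizes $\mathcal R_H$ on $\mathcal M$. Along the corresponding subsequence, (5.14) equals $\varphi_{\nu,H}(t_i)+o(1)$, uniformly in $i$. By Proposition 3.1(2), $\varphi_{\nu,H}$ is negative at the left endpoint of each $I_k$ and positive at the right endpoint. So $T_n$ is eventually interior to $B_n$.

Hence there is $\delta>0$ such that all minimizers on $B_n$ are interior whenever $\gamma$, $1/n$ and $\|\hat Q-Q_H\|_2$ are less than $\delta$. In the setting of the theorem, $\hat Q\to Q_H^{\sqrt c}$ in $L^2$ almost surely, by the Marchenko–Pastur theorem and boundedness of the sample eigenvalues. If $c_1$ is small, the three conditions therefore hold eventually. The error bound follows from Proposition 3.1(1). ∎

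*Proof of Proposition 4.1.* We use the variation diminishing property of the Gaussian kernel [K, Chapter 5]. If $f$ is bounded and has finitely many sign changes, then $f*\phi$ has at most as many. If the numbers agree, the signs occur in the same order.

Let $\nu$ have $k$ atoms. The function $F_H-F_\nu$ is nonnegative before the first atom, nondecreasing between consecutive atoms, and nonpositive after the last. It thus has at most $2k-1$ sign changes, and its first sign is positive in the case of equality.

The bounded function $\mathrm{id}-S$ has the sign of $(F_H-F_\nu)*\phi$. Applying the property twice shows that $\varphi^{cl}$ obeys the same restriction. But $k$ zeros with positive derivative force at least $2k-1$ sign changes, with a negative first sign in the case of equality. This is a contradiction. ∎
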